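\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Linearized Bregman Iterations for Coercive Smooth Convex Energies: Finite Length for Polyhedral Regularizers, Counterexamples for the Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearized Bregman iterations are known to have finite length under a Kurdyka-{\L}ojasiewicz assumption, and to converge for convex energies when their parameters obey a monotonicity rule. We ask whether convexity can replace both hypotheses, and find that the answer depends on the regularizer. Let the energy be convex, have a bounded level set, and satisfy the Lipschitz-like convexity condition for a real-valued strongly convex kernel, both gradients being locally Lipschitz. For a polyhedral regularizer, possibly including constraints, we prove finite length and convergence to a minimizer. The step sizes may vary freely in a compact part of the usual range, and the weights need only be positive and bounded. For the nuclear norm on matrices of size at least $5\times6$, both conclusions fail, already for the Euclidean kernel and zero initialization. One coercive convex energy with Lipschitz gradient gives infinite length with constant parameters. Another gives nonconvergent iterates for suitably chosen step sizes, which converge and stay arbitrarily close to their limit.
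\end{abstract}

\section{Introduction}
Suppose that a signal, an image or a matrix is to be reconstructed by decreasing a convex data misfit $E$, and that its expected structure is encoded in a convex regularizer $R$. Sparsity calls for the $\ell_1$ norm and low rank calls for the nuclear norm. The linearized Bregman iteration (LBreI) treats the two choices by the same formula, and the available convergence theorems for general $E$ treat them alike. Does the iteration really behave in the same way in the two cases?

We show that it does not. Two properties are at stake: convergence of the iterates $x^k$, and the stronger \emph{finite length} property
\begin{equation}\label{length}
\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty .
\end{equation}

\subsection{Linearized Bregman iterations}
With step sizes $\delta^k$, weights $\mu^k$ and subgradients $p^k\in\partial R(x^k)$, the method reads
\begin{equation}\label{LBI}
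x^{k+1}=\arg\min_x\Big\{\langle\nabla E(x^k),x\rangle+\frac{1}{2\delta^k}\|x-x^k\|^2+\mu^kD_R^{p^k}(x,x^k)\Big\}.
\end{equation}
It was developed for least squares energies in \cite{Yin,COS}, and its nuclear norm version is the singular value thresholding algorithm \cite{SVT}. Benning, Betcke, Ehrhardt and Sch\"onlieb \cite{Benning} extended it to nonconvex energies with Lipschitz gradient. They proved \eqref{length} for a fixed weight and variable step sizes, provided that $R$ has locally bounded subgradients and that a surrogate of $E$ has the Kurdyka-{\L}ojasiewicz (KL) property.

Zhang, Zhang and Yang \cite{ZZY} replaced the squared norm in \eqref{LBI} by the Bregman distance of a kernel $h$ and allowed an additional penalty $\beta R$ with $\beta\ge0$. Their theory has two branches. The nonconvex branch gives \eqref{length} and again needs the KL property \cite[Theorem 4.2]{ZZY}. The convex branch gives convergence, with no bound on the length, under the rule
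\begin{equation}\label{mono}
0<\tau<\delta^{k+1}\mu^{k+1}\le\delta^k\mu^k\qquad(k\ge0);
\end{equation}
see \cite[Lemma 4.4]{ZZY}. The rule makes a Fej\'er-type argument possible, with the Bregman distance of $h+\delta^k\mu^kR$. The later analysis of Dai, Deng and Zhang \cite{DDZ} also rests on Fej\'er monotonicity and keeps this function fixed.

\subsection{Beyond the KL property and Fej\'er monotonicity}
Smooth convex functions need not have the KL property \cite{BDLM}. For gradient descent this does no harm. Its trajectories are self-contracted, and bounded self-contracted curves have finite length \cite{MP,DDDL,ST}. B\"ohm and Daniilidis \cite{BD} extended this conclusion to the proximal gradient method, for every convex regularizer and arbitrary step sizes below the inverse Lipschitz constant. One might therefore expect that convexity of $E$ is also sufficient for LBreI, whatever $R$ is.

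The self-contractedness argument does not apply to \eqref{LBI}, because a step can be almost orthogonal to the gradient. Recent results on Bregman proximal methods \cite{CS,CFS} handle degenerate geometries of entropy type, but through KL-type or definability hypotheses on the objective. On the negative side, Bolte and Pauwels \cite{BP} constructed a nonconvergent mirror descent sequence. Their example has a specially designed kernel and unbounded dual iterates, so it does not decide the question for the regularizers used in practice.

\subsection{Contribution and organization}
We obtain the following results.
\begin{itemize}
\item For the nuclear norm on matrices of size at least $5\times 6$, convexity is not sufficient. There is a coercive convex energy with Lipschitz gradient on which \eqref{LBI}, with constant parameters and $x^0=p^0=0$, has infinite length. On another such energy, an arbitrarily small perturbation of a constant step size produces a whole segment of cluster points. Thus convexity cannot replace the KL hypothesis in \cite{Benning,ZZY}, and \eqref{mono} cannot simply be dropped. This is Theorem \ref{thm2}.
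\item For polyhedral regularizers, and more generally for those that are piecewise smooth on polyhedra, convexity is sufficient. We need neither the KL property, nor \eqref{mono}, nor bounded subgradients. The same is true for every regularizer when $\beta>0$. This is Theorem \ref{thm1}. It assumes a bounded level set, a real-valued strongly convex kernel, locally Lipschitz gradients, the Lipschitz-like convexity condition, and the parameter bounds \eqref{par}.
\end{itemize}

Section \ref{se2} collects the tools and Section \ref{se3} recalls the framework of \cite{ZZY}. Both theorems are proved in Section \ref{se4}. Section \ref{se5} specializes the results to sparse and low-rank recovery, and Section \ref{se6} lists what remains open. The Appendix proves a geometric inequality.

\section{Preliminaries}\label{se2}
Let $\EE$ be a Euclidean space of dimension $n$. Spaces of matrices carry the Frobenius inner product. A curve is called smooth if it is $C^\infty$.

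\subsection{Bregman distances and the Lipschitz-like convexity condition}
For a convex function $R$ and $p\in\partial R(y)$, put $D_R^p(x,y):=R(x)-R(y)-\langle p,x-y\rangle$. The superscript is omitted for differentiable functions. Following \cite{BBT}, a pair $(E,h)$ satisfies the Lipschitz-like convexity condition with constant $L>0$ if $Lh-E$ is convex, that is,
\begin{equation}\label{LC}
E(x)\le E(y)+\langle\nabla E(y),x-y\rangle+LD_h(x,y)\qquad(x,y\in\EE).
\end{equation}
The symmetry coefficient of $h$ is $\alpha(h):=\inf_{x\ne y}D_h(x,y)/D_h(y,x)\in[0,1]$.

\subsection{Piecewise smooth regularizers and polygonal paths}
\begin{definition}
A proper lower semicontinuous (lsc) convex function $R$ is \emph{piecewise smooth on polyhedra} if $\dom R$ is closed and is the union of finitely many sets $F$, called pieces, with the following properties. Each $F$ is the relative interior of a convex polyhedron, and $R|_F$ is differentiable with a gradient that is Lipschitz on bounded subsets of $F$.
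\end{definition}
Polyhedral functions and convex piecewise linear-quadratic functions belong to this class. Let $P_F$ be the orthogonal projection onto the linear space parallel to $F$. Then
\begin{equation}\label{tang}
P_Fp=\nabla(R|_F)(x)\qquad\text{for }x\in F,\ p\in\partial R(x).
\end{equation}

The next inequality holds for arbitrary points. It is proved in the Appendix.
\begin{lemma}\label{path}
Let $z^0,\dots,z^N\in\EE$ have diameter at most $D$ and satisfy $\sum_k\|z^{k+1}-z^k\|\le S$. Then, with $\gamma:=5^{-n}$ and a constant $C_n$ depending only on $n$,
$$\sum_{k=0}^{N-1}\dist\big(z^k,\conv\{z^{k+1},\dots,z^N\}\big)\le C_nD^\gamma S^{1-\gamma}.$$
\end{lemma}

\section{The algorithmic framework}\label{se3}
Fix $\beta\ge0$ and $p^0\in\partial R(x^0)$. The framework of \cite{ZZY} computes
\begin{equation}\label{a1}
x^{k+1}=\arg\min_x\Big\{\langle\nabla E(x^k),x\rangle+\beta R(x)+\frac1{\delta^k}D_h(x,x^k)+\mu^kD_R^{p^k}(x,x^k)\Big\}
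\end{equation}
and defines $p^{k+1}$ through the optimality condition
\begin{equation}\label{a2}
\frac{\nabla h(x^{k+1})-\nabla h(x^k)}{\delta^k}+\mu^k(p^{k+1}-p^k)+\beta p^{k+1}=-\nabla E(x^k),\qquad p^{k+1}\in\partial R(x^{k+1}).
\end{equation}
If $h$ is real-valued, differentiable and strongly convex, and $\delta^k,\mu^k>0$, then exactly one pair $(x^{k+1},p^{k+1})$ satisfies \eqref{a2}. The choice $\beta=0$, $h=\frac12\|\cdot\|^2$ gives \eqref{LBI}. We write $f_\beta:=E+\beta R$ on $\dom R$ and $d_k:=\|x^{k+1}-x^k\|$.

\section{Convergence analysis}\label{se4}

\subsection{Assumptions and the descent lemma}
\begin{assumption}\label{ass}
The data satisfy the following conditions.
\begin{itemize}
\item[(i)] $h:\EE\to\RR$ is $\nu$-strongly convex, $E:\EE\to\RR$ is convex, both have gradients that are Lipschitz on bounded sets, and \eqref{LC} holds.
\item[(ii)] $R$ is proper, lsc and convex, and $\cK:=\{x\in\dom R:f_\beta(x)\le f_\beta(x^0)\}$ is bounded.
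\item[(iii)] There are constants $\underline\delta,\omega,\bar\mu>0$ such that, for all $k$,
\begin{equation}\label{par}
\underline\delta\le\delta^k\le\frac{1+\alpha(h)-\omega}{L},\qquad 0<\mu^k\le\bar\mu .
\end{equation}
\end{itemize}
\end{assumption}
Let $D$ be the diameter of $\cK$, and let $L_h\ge\nu$ and $L_E$ be Lipschitz constants of $\nabla h$ and $\nabla E$ on $\cK$. The definition of $\alpha(h)$ gives
\begin{equation}\label{sym}
\langle\nabla h(y)-\nabla h(x),y-x\rangle-\delta^kLD_h(y,x)\ge\omega D_h(y,x)\ge\frac{\omega\nu}2\|y-x\|^2 .
\end{equation}
The following estimate is contained in \cite{ZZY}.

\begin{lemma}[Sufficient descent]\label{desc}
Under Assumption \ref{ass}, $f_\beta(x^{k+1})\le f_\beta(x^k)-\rho d_k^2$, where $\rho:=\omega\nu L/4$. This uses neither the lower bound $\underline\delta$ nor the upper bound $\bar\mu$.
\end{lemma}
\begin{proof}
By \eqref{LC} and the subgradient inequality,
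$$f_\beta(x^{k+1})-f_\beta(x^k)\le\langle\nabla E(x^k)+\beta p^{k+1},x^{k+1}-x^k\rangle+LD_h(x^{k+1},x^k).$$
Insert \eqref{a2}, and use the monotonicity of $\partial R$, inequality \eqref{sym} and $\delta^k\le2/L$.
\end{proof}

\subsection{Convergence for polyhedral regularizers}
The distance from $x^k$ to the next sublevel set can be much smaller than $d_k$. The key lemma restores comparability by measuring the distance from a nearby point, and only within one piece of $R$.

\begin{lemma}[Separation within a piece]\label{sep}
Let Assumption \ref{ass} hold, let $\beta=0$, and let $R$ be piecewise smooth on polyhedra with $m$ pieces. There is $c>0$ such that for every $k$ one can find a piece $F_k$ and a point $z^k\in F_k$ with $\|z^k-x^k\|\le d_k$, $E(z^k)\le E(x^k)$, and
$$\|z^k-y\|\ge c\,d_k\qquad\text{whenever }y\in\aff F_k\text{ and }E(y)\le E(x^{k+1}).$$
If $R$ is affine on each piece, then $c$ depends only on $m$, $\omega$ and $L_h/\nu$.
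\end{lemma}
\begin{proof}
If $d_k=0$, take $z^k=x^k$. Otherwise write $d=d_k$, $g=\nabla E(x^k)$, $\delta=\delta^k$ and $\lambda=\delta^k\mu^k\le2\bar\mu/L$. For $t\in[0,1]$, define $x(t)$ and $p(t)\in\partial R(x(t))$ by
\begin{equation}\label{interp}
\nabla h(x(t))+\lambda p(t)=\nabla h(x^k)+\lambda p^k-t\delta g .
\end{equation}
Then $x(0)=x^k$ and $x(1)=x^{k+1}$. For $t>0$ this is a step \eqref{a2} with parameters $t\delta$ and $\mu^k/t$, so Lemma \ref{desc} gives $E(x(t))\le E(x^k)$ and $x(t)\in\cK$. For $t<t'$, the monotonicity of $\partial R$ yields
\begin{equation}\label{mon}
(t'-t)\delta\langle g,x(t)-x(t')\rangle\ge\langle\nabla h(x(t'))-\nabla h(x(t)),x(t')-x(t)\rangle\ge\nu\|x(t')-x(t)\|^2 .
\end{equation}
In particular $x(\cdot)$ is continuous.

Put $\kappa:=\omega\nu/(4L_h)<1$. For $i=0,\dots,m$, consider the first time at which $\|x(t)-x^k\|=i\kappa d/m$. Two of the resulting $m+1$ points lie in the same piece $F$. Call them $z=x(t)$ and $z'=x(t')$, with $t<t'$. Both are within $\kappa d$ of $x^k$, and $\|z-z'\|\ge\kappa d/m$.

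Let $L_R$ be a common Lipschitz constant of the maps $\nabla(R|_F)$ on $F\cap\cK$, over all pieces, and set $\Lambda:=L_h+2\bar\mu L_R/L$. Applying $P_F$ to \eqref{interp} and using \eqref{tang}, we get $(t'-t)\delta\|P_Fg\|\le\Lambda\|z-z'\|$. Together with \eqref{mon}, this shows that $P_Fg\ne0$ and
\begin{equation}\label{ang}
\langle g,z-z'\rangle\ge\frac\nu\Lambda\|P_Fg\|\,\|z-z'\|\ge c\,d\,\|P_Fg\|,\qquad c:=\frac{\nu\kappa}{m\Lambda}.
\end{equation}

Now let $E(y)\le E(x^{k+1})$. Convexity and \eqref{LC} give $\langle g,y-x^{k+1}\rangle\le LD_h(x^{k+1},x^k)$. On the other hand, \eqref{mon} for the times $t'$ and $1$, followed by \eqref{sym}, gives
\begin{align*}
\delta\langle g,z'-x^{k+1}\rangle&\ge\langle\nabla h(x^{k+1})-\nabla h(z'),x^{k+1}-z'\rangle\\
&\ge\langle\nabla h(x^{k+1})-\nabla h(x^k),x^{k+1}-x^k\rangle-2L_h\kappa d^2\ \ge\ \delta LD_h(x^{k+1},x^k).
\end{align*}
Hence $\langle g,z'-y\rangle\ge0$. If also $y\in\aff F$, then \eqref{ang} implies
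$$\|P_Fg\|\,\|z-y\|\ge\langle g,z-y\rangle\ge c\,d\,\|P_Fg\|.$$
Take $z^k=z$ and $F_k=F$. The last assertion follows by taking $L_R=0$.
\end{proof}

We can now state the first main theorem.

\begin{theorem}\label{thm1}
Let Assumption \ref{ass} hold. Suppose that either
\begin{itemize}
\item[(a)] $\beta=0$ and $R$ is piecewise smooth on polyhedra, or
\item[(b)] $\beta>0$.
\end{itemize}
Then the sequence $\{x^k\}$ generated by \eqref{a1}--\eqref{a2} has finite length and converges to a minimizer of $f_\beta$ over $\dom R$. If $\beta=0$ and $R$ is polyhedral with $m$ affine pieces, the length is at most $C\diam\cK$, where $C$ depends only on $n$, $m$, $\omega$ and $L_h/\nu$.
\end{theorem}
\begin{proof}
Put $S_N:=\sum_{k<N}d_k$.

(a) Sort the indices $k<N$ into $m$ classes according to the piece $F_k$ of Lemma \ref{sep}. The path $z^0,\dots,z^{N-1}$ lies in $\cK$ and has length at most $3S_N$, and the same is true of the subpath formed by any one class. If $l>k$ are in the same class, then $z^l\in F_k$ and $E(z^l)\le E(x^l)\le E(x^{k+1})$. Therefore $z^k$ is at distance at least $cd_k$ from the convex hull of the later points of its class. Apply Lemma \ref{path} to each class, and bound $d_k$ by $D$ for the last index of the class. The result is
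$$S_N\le mD+\frac{mC_n}{c}D^\gamma(3S_N)^{1-\gamma}.$$
Thus $S_N\le CD$ with $C$ depending only on $n,m,c$, and $x^k$ converges to some $x^*\in\dom R$.

By \eqref{a2}, $\mu^k(p^{k+1}-p^k)\to-\nabla E(x^*)$. Since $T_k:=\sum_{j<k}1/\mu^j\to\infty$, it follows that $p^k/T_k\to-\nabla E(x^*)$. For $x\in\dom R$ we have $\langle p^k,x-x^k\rangle\le R(x)-\inf_{\cK}R<\infty$. Dividing by $T_k$ gives $\langle\nabla E(x^*),x-x^*\rangle\ge0$, so $x^*$ is a minimizer.

(b) Let $g^k:=\nabla E(x^k)+\beta p^k\in\partial(E+\beta R)(x^k)$, and let $\theta_k:=\mu^k/(\mu^k+\beta)\le\theta:=\bar\mu/(\bar\mu+\beta)<1$. Equation \eqref{a2} can be rewritten as
$$g^{k+1}=\theta_kg^k+\nabla E(x^{k+1})-\nabla E(x^k)-\frac{1-\theta_k}{\delta^k}\big(\nabla h(x^{k+1})-\nabla h(x^k)\big).$$
With $b:=L_E+L_h/\underline\delta$, we obtain $(1-\theta)\sum_{k<N}\|g^k\|\le\|g^0\|+bS_N$. Let $a_k$ be the distance from $x^k$ to $\conv\{x^{k+1},\dots,x^N\}$. Convexity and Lemma \ref{desc} give $a_k\|g^k\|\ge\rho d_k^2$. By the Cauchy-Schwarz inequality and Lemma \ref{path},
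$$\rho S_N^2\le\Big(\sum_{k<N}a_k\Big)\Big(\sum_{k<N}\|g^k\|\Big)\le C_nD^\gamma S_N^{1-\gamma}\,\frac{\|g^0\|+bS_N}{1-\theta}.$$
So $S_N$ is bounded and $g^k\to0$. Since the subdifferential has a closed graph, the limit of $x^k$ is a minimizer.
\end{proof}

\subsection{Failure of convergence for the nuclear norm}
We first reduce the construction of an energy to the construction of a curve. Let $x,p:[0,1)\to\EE$ and $a:[0,1)\to(0,\infty)$ be smooth, with $x$ bounded. The function $a$ will be the inverse step size. We call $(x,p,a)$ \emph{admissible} if, for some $c>0$,
\begin{equation}\label{cut}
G(t,s):=\frac{\langle q(t),x(s)-x(t)\rangle}{s-t}\ge c\quad(0\le t<s<1),\qquad\text{where }q:=a\dot x+\dot p .
\end{equation}
The next lemma is in the spirit of \cite{DL}, where smooth self-contracted curves are realized as gradient orbits. Here the discrete iteration has to be reproduced exactly.

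\begin{lemma}[Realization]\label{real}
Let $(x,p,a)$ be admissible, let $L>0$, and let $\eta$ be a positive continuous function on $[0,1)$. For every sufficiently small $\tau_0>0$, there are a continuous function $\tau$ with $\tau(0)=\tau_0$ and $0<\tau(t)\le\min\{\eta(t),(1-t)/2\}$, and a coercive convex function $E$ with $L$-Lipschitz gradient, such that
\begin{equation}\label{exact}
-\nabla E(x(t))=a(t)\big[x(t+\tau(t))-x(t)\big]+p(t+\tau(t))-p(t)\qquad(0\le t<1).
\end{equation}
\end{lemma}
\begin{proof}
We may replace $\eta$ by any smaller positive continuous function. In particular we take it nonincreasing, with $\eta(t)\le(1-t)/2$. The function $\eta_0(t):=\inf_r\{\eta(r)+|t-r|/2\}$ is positive, $\frac12$-Lipschitz and at most $\eta$. Let $\tau$ solve $\dot\tau=-\tau/\eta_0$ with $\tau(0)=\tau_0\le\eta_0(0)^2$, and put $\sigma:=-\dot\tau$. Since $\tau/\eta_0^2$ is nonincreasing, each of $\tau$, $\sigma$ and $\tau/\sigma$ is at most $\eta$.

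Let $Q(t,\tau):=\int_0^1[a(t)\dot x(t+r\tau)+\dot p(t+r\tau)]\,dr$. The gradient prescribed by \eqref{exact} is $g(t):=-\tau(t)Q(t,\tau(t))$, and
$$\dot g=\sigma\tilde q,\qquad\tilde q:=Q+\tau\,\partial_\tau Q-\eta_0\,\partial_tQ .$$
As $Q(t,0)=q(t)$, the error $\|\tilde q-q\|$ is at most $\eta$ times a locally bounded function that does not depend on $\eta$.

We choose two more functions independently of $\eta$. The first is an increasing $C^1$ function $M$ with $\|q(t)\|+1\le M(t)$ and $\|x(s)-x(t)\|\le M(t)(s-t)$ for all $s>t$. It exists because $x$ is smooth and bounded. The second is a continuous function $\ell$ with $0<\ell(s)\le(1-s)/4$ and
$$\langle q(r),x(r)-x(s)\rangle\ge\tfrac34c(r-s)\qquad\text{for }s\le r\le s+2\ell(s).$$
It exists because $\langle q,\dot x\rangle\ge c$. Now take $\eta$ so small that
$$\|\tilde q-q\|\le\min\Big\{1,\frac c{4M}\Big\},\qquad\eta(t)M\Big(\frac{1+t}2\Big)^2\le\frac{cL}4,\qquad\eta\dot M\le\frac M2 .$$
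Put $y:=x-g/L$. In both estimates below, replacing $q$ by $\tilde q$ costs at most $\frac c4|s-r|$, and so does replacing $x$ by $y$. Thus
\begin{align}
\langle\tilde q(r),y(s)-y(r)\rangle&\ge\tfrac c2(s-r)&&(r<s),\label{fw}\\
\langle\tilde q(r),y(r)-y(s)\rangle&\ge\tfrac c4(r-s)&&(s\le r\le s+2\ell(s)).\label{bw}
\end{align}
Moreover, the curve $y$ has diameter at most $D_0:=\diam x([0,1))+c$. From $(\tau M)'\le-\sigma M/2$ we also get $\int_t^1\sigma\|\tilde q\|\le2\tau(t)M(t)$.

Define $e(t):=\int_0^t\langle g,\dot y\rangle$. We claim that, for all $s$ and $t$,
$$\Delta(s,t):=e(s)-e(t)-\langle g(t),y(s)-y(t)\rangle=\int_t^s\sigma(r)\langle\tilde q(r),y(s)-y(r)\rangle\,dr\ \ge\ 0 .$$
For $t\le s+2\ell(s)$ this follows from \eqref{fw} and \eqref{bw}. For larger $t$, writing $\ell=\ell(s)$,
$$\Delta(s,t)\ge\frac{c\ell}4\big[\tau(s+\ell)-\tau(s+2\ell)\big]-2D_0M(s+2\ell)\,\tau(s+2\ell).$$
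Since $\tau(s+\ell)/\tau(s+2\ell)\ge\exp(\ell(s)/\eta(s))$, one more decrease of $\eta$ makes the right-hand side nonnegative for all $s$. This proves the claim.

Let $B$ be a ball containing the curve $y$, and set
$$E_0(v):=\sup_t\{e(t)+\langle g(t),v-y(t)\rangle\}+\dist(v,B)^2 .$$
Because $g$ is bounded and $\Delta\ge0$, this function is real-valued, convex and coercive, and $g(t)\in\partial E_0(y(t))$. Its Moreau envelope $E:=\min_v\{E_0(v)+\frac L2\|\cdot-v\|^2\}$ is convex and coercive and has an $L$-Lipschitz gradient. It satisfies $\nabla E(y(t)+g(t)/L)=g(t)$, which is \eqref{exact}.
\end{proof}

We next isolate the feature of the nuclear norm $\|\cdot\|_*$ that we exploit. For $u,y\in[0,1]$, introduce the column vectors $\xi=(1,u,u^2)^T$, $\xi_1=(y^2,0,-1)^T$ and $\xi_2=(0,y,-1)^T$, and the $3\times3$ matrices
$$P(u):=I-\tfrac1{12}\xi\xi^T,\qquad A(y):=\xi_1\xi_1^T+2\xi_2\xi_2^T .$$
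Then $0\preceq P(u)\preceq I$ and $A(y)\succeq0$. Also $\xi^TA(y)\xi=y^4-4yu^3+3u^4$, which vanishes at $y=u$. Hence $P(u)$ is a subgradient of $\|\cdot\|_*$ at every nonnegative multiple of $A(u)$. For smooth functions $u(t)$ and $w(t)$, put $X:=w^2A(u)$. Since $\langle P'(u),A(y)\rangle=u^2(y-u)$,
\begin{equation}\label{Gamma}
\frac{\big\langle\frac{d}{dt}P(u(t)),X(s)-X(t)\big\rangle}{s-t}=w(s)^2u(t)^2\dot u(t)\,\frac{u(s)-u(t)}{s-t}=:\Gamma(t,s).
\end{equation}
The function $\Gamma$ extends smoothly to the diagonal, where $\Gamma(t,t)=(wu\dot u)^2$. The next lemma makes $\int\sqrt{\Gamma(t,t)}\,dt$ arbitrarily large while $\Gamma$ stays bounded below.

\begin{lemma}[Spikes]\label{spike}
For every $M>0$ there are smooth $1$-periodic functions $u,w:\RR\to[0,1]$, vanishing near the integers, such that
$$wu\dot u\ge0,\qquad\int_0^1wu\dot u\,dt\ge M,\qquad\Gamma(t,s)\ge-\tfrac18\quad(t<s).$$
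\end{lemma}
\begin{proof}
Fix smooth functions $U,W:\RR\to[0,1]$, supported in $(0,1)$ and $(0,\frac12)$ respectively, such that $U$ is nondecreasing on $[0,\frac12]$ and $c_0:=\int WU\dot U>0$. Let $C_0:=\max|\dot U|$. A \emph{spike} with parameters $(\ell,r,\varrho)$ is an interval $[t_0,t_0+\ell]$ on which
$$u(t)=rU\big((t-t_0)/\ell\big),\qquad w(t)=\varrho W\big((t-t_0)/\ell\big).$$
We place finitely many disjoint spikes in $(0,1)$, repeat them periodically, and set $u=w=0$ elsewhere. Each spike contributes $c_0\varrho r^2$ to the integral.

We have $\Gamma(t,s)=0$ unless both $t$ and $s$ lie in spikes. If $t<s$ lie in the same spike, then $\Gamma(t,s)\ge0$, because $w(s)\ne0$ forces $u$ to be nondecreasing on $[t,s]$. If $t$ and $s$ lie in spikes with parameters $(\ell,r,\varrho)$ and $(\ell',r',\varrho')$ that are at least $d$ apart, then
\begin{equation}\label{cross}
|\Gamma(t,s)|\le\frac{C_0\,\varrho'^2\,r^3\max\{r,r'\}}{\ell d}.
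\end{equation}

Fix an integer $K\ge2$. We place $K^2$ generations of spikes, each of total length at most $1/(2K^2)$ per period. Suppose some generations have been placed. Choose $d>0$ such that the points of $(0,1)$ farther than $d$ from the old spikes and from the integers form a set of measure greater than $\frac13$. This set is a finite union of intervals. For all small $T$ it therefore contains $\lceil1/(4T)\rceil$ disjoint closed intervals of length $T$. At the left end of each, put a spike with
$$\ell=\frac T{K^2},\qquad r=T^{2/5},\qquad\varrho^2=\frac{T^{2/5}}{16C_0K^2}.$$
For $T\le\frac14$ their total length is at most $1/(2K^2)$. Two new spikes are at least $T/2$ apart, so \eqref{cross} gives $|\Gamma|\le\frac18$ between them. For $t$ in a new spike and $s$ in an old one, \eqref{cross} is $O(r^3/\ell)=O(T^{1/5})$. For $t$ in an old spike and $s$ in a new one, it is $O(\varrho^2)=O(T^{2/5})$. So the bound $\Gamma\ge-\frac18$ is preserved when $T$ is small.

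Each generation adds at least $c_0\varrho r^2/(4T)=c_0/(16K\sqrt{C_0})$ to the integral. The total is at least $c_0K/(16\sqrt{C_0})$, which exceeds $M$ for large $K$.
\end{proof}

Where $\Gamma(t,t)$ is large, condition \eqref{cut} leaves room for fast oscillations of tiny amplitude in another block of the matrix. They add length, much as Nash's corrugations do \cite{Nash}. If the step size oscillates in phase with them, they also create a surplus in \eqref{cut}, and this surplus lets a third block move back and forth by a fixed amount. Let $I_j:=[1-2^{-j},1-2^{-j-1}]$ for $j\ge1$.

\begin{lemma}[The curve]\label{curve}
Let $\EE=\RR^{5\times6}$, and let the numbers $\epsilon_j\in[0,\frac1{10}]$, $j\ge1$, be either all zero or all positive. There is an admissible triple $(x,p,a)$ with $p(t)\in\partial\|\cdot\|_*(x(t))$ for all $t$, such that:
\begin{itemize}
\item[(i)] $a=1$ on $[0,\frac12]$, and on $[0,\frac14]$ we have $p(t)=p(0)$ and $x(t)=tp(0)$;
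\item[(ii)] $|a-1|\le\epsilon_j$ on $I_j$, and $\int_{I_j}\|\dot x\|\ge2$;
\item[(iii)] if the $\epsilon_j$ are positive, the cluster points of $x(t)$ as $t\to1$ form a nondegenerate segment.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$. We use block diagonal matrices with blocks of sizes $3\times3$, $1\times2$ and $1\times1$:
$$x=\diag\big(X,\ v^T,\ z\big),\qquad p=\diag\big(\chi P(u),\ v^T/\|v\|,\ \chi\big),\qquad X=w^2A(u).$$
We shall have $z\ge0$ everywhere and $u=w=z=0$ on $[0,\frac12]$. Then $p$ has operator norm at most $1$ and $\langle p,x\rangle=\|x\|_*$, so $p$ is a subgradient at $x$. Let $H(v):=\|v\|^{-1}I-\|v\|^{-3}vv^T$ be the Jacobian of $v\mapsto v/\|v\|$.

\emph{Step 1: the base curve.} Let $\bar v(t):=(t,\kappa\int_0^t\chi)^T$ with $0<\kappa\le1$, and extend $\bar v/\|\bar v\|$ to $t=0$ by continuity. The vector $H(\bar v)\dot{\bar v}$ vanishes on $(0,\frac14]$ and tends to zero uniformly as $\kappa\to0$. Fix $\kappa$ so small that
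$$\big\langle(I+H(\bar v(t)))\dot{\bar v}(t),\dot{\bar v}(r)\big\rangle\ge\tfrac12\qquad\text{for all }t,r\in(0,1].$$
The choice $v=\bar v$, $a=1$, $u=w=z=0$ then satisfies (i) and $G\ge\frac12$.

On $[\frac12,1]$ we have $\dot{\bar v}=e:=(1,\kappa)^T$ and $0\preceq H(\bar v)\preceq2I$. There $e$ is neither parallel nor orthogonal to $\bar v(t)$, so it is not an eigenvector of $H(\bar v(t))$. Hence there is a smooth unit vector field $\zeta$ on $[\frac12,1]$ with
\begin{equation}\label{zeta}
\big\langle(I+H(\bar v))e,\zeta\big\rangle=0,\qquad\langle e,\zeta\rangle>0 .
\end{equation}

\emph{Step 2: the modification on $I_j$.} We treat $j=1,2,\dots$ in turn, keeping $z=0$. Let $J_j$ be the middle third of $I_j$, with left end $t'$. Take $u^\circ,w^\circ$ from Lemma \ref{spike} with a large $M$. For $\varsigma>0$ such that $|J_j|/\varsigma$ is an integer, set on $J_j$
$$u(t):=u^\circ\big((t-t')/\varsigma\big),\qquad w(t):=\varsigma\,w^\circ\big((t-t')/\varsigma\big),\qquad b:=\tfrac13wu\dot u\ge0,$$
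and let $b=0$ elsewhere. This scaling preserves the bound $\Gamma(t,s)\ge-\frac18$ for $t\in I_j$ and $s>t$, and $\int b\ge M|J_j|/3$. Since $X=O(\varsigma^2)$ and $\dot X=O(\varsigma)$ on $J_j$, we may assume that $\|\dot X\|\le\frac18$ there. Let $\psi$ be a smooth function with values in $[0,1]$, supported in $J_j$ and equal to $1$ on the support of $b$. For $\lambda>0$, set on $I_j$
$$v:=\bar v+\lambda\sin(t/\lambda)\,b\,\zeta,\qquad a:=1+\epsilon_j\psi\cos(t/\lambda),\qquad\phi:=\epsilon_j\,b\cos^2(t/\lambda)\,\langle e,\zeta\rangle\ge0 .$$
The parameters are chosen in the order $M,\varsigma,\lambda$. The $O$-terms below refer to $\lambda\to0$ and are uniform in $t$ and $s$.

Let $t\in I_j$ and $t<s<1$. Write $C:=\cos(t/\lambda)$ and
$$S:=\frac{\lambda\sin(s/\lambda)-\lambda\sin(t/\lambda)}{s-t},\qquad|S|\le\min\Big\{1,\frac{2\lambda}{s-t}\Big\}.$$
With $a$, $b$, $\zeta$ and $H=H(\bar v)$ evaluated at $t$, we have $\dot v(t)=e+Cb\zeta+O(\lambda)$ and $(v(s)-v(t))/(s-t)=e+Sb\zeta+O(\lambda)$. By \eqref{zeta}, the second block contributes to $G(t,s)$ the amount
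$$\langle(aI+H)e,e\rangle+(C+S)(a-1)b\langle e,\zeta\rangle+CSb^2\langle(aI+H)\zeta,\zeta\rangle+O(\lambda).$$
The first term is at least $0.9$. The second is at least $\phi(t)-2\epsilon_jb|S|\ge\phi(t)-0.01-b^2|S|$. The third is at least $-4b^2|S|$. By \eqref{Gamma} and $\|\dot X\|\le\frac18$, the first block contributes at least $\Gamma(t,s)-\frac1{32}$. Next,
$$\Gamma(t,s)-5b(t)^2|S|\ge-\tfrac18-O(\sqrt\lambda).$$
Indeed, if $s-t\le\sqrt\lambda$ then $\Gamma(t,s)=9b(t)^2+O(\sqrt\lambda)$, and otherwise $|S|\le2\sqrt\lambda$. Adding these estimates, we find for small $\lambda$ that
$$G(t,s)\ge\tfrac12+\phi(t)\qquad(t\in I_j,\ t<s<1).$$

For $t$ to the right of $I_j$, nothing has changed. For $t$ to the left of $I_j$, the vector $q(t)$ is unchanged and bounded, and $G(t,s)$ changes only when $s\in J_j$, in which case $s-t\ge|I_j|/3$. The change of $x$ is uniformly as small as we wish when $\varsigma$ and then $\lambda$ are small. We make it at most $2^{-j}$, and so small that $G(t,s)$ changes by at most $2^{-j-2}$ for these $t$.

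As $\lambda\to0$, we have $\int b|\cos(t/\lambda)|\to\frac2\pi\int b$ and $\int_{I_j}\phi\to\frac{\epsilon_j}2\int b\langle e,\zeta\rangle$. So a sufficiently large initial choice of $M$ ensures
$$\int_{I_j}\|\dot v\|\ge2,\qquad\text{and}\qquad\Phi_j:=\int_{I_j}\phi\ge\frac6{|I_j|}\quad\text{if }\epsilon_j>0 .$$
After all the modifications we have a smooth triple on $[0,1)$ that satisfies (i) and (ii). With $\phi=0$ on $[0,\frac12]$, it also satisfies $G(t,s)\ge\frac14+\phi(t)$ for all $t<s$. Furthermore $X(t)\to0$ and $v(t)\to\bar v(1)$ as $t\to1$. If all $\epsilon_j$ vanish, the proof is complete.

\emph{Step 3: the third block.} If the $\epsilon_j$ are positive, keep $z=0$ on $[0,\frac12]$ and define $\dot z:=(-1)^{j+1}\phi/\Phi_j$ on $I_j$. Then $z$ is smooth. It moves monotonically from $0$ to $1$ on the odd intervals and back on the even ones, which gives (iii). The new contribution to $G(t,s)$ is
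$$\big(a(t)\dot z(t)+\dot\chi(t)\big)\frac{z(s)-z(t)}{s-t}.$$
It is nonnegative unless $t\in J_j$ and $s\notin I_j$ for some $j$. In that case $s-t\ge|I_j|/3$, and it is at least $-6\phi(t)/(\Phi_j|I_j|)\ge-\phi(t)$. Hence \eqref{cut} holds with $c=\frac14$.
\end{proof}

Combining the lemmas gives the second main theorem.

\begin{theorem}\label{thm2}
Let $\EE=\RR^{n_1\times n_2}$ with $n_1\ge5$ and $n_2\ge6$, and let $L>0$, $\mu>0$ and $0<\delta<2/L$. Consider \eqref{a1}--\eqref{a2} with $h=\frac12\|\cdot\|^2$, $R=\|\cdot\|_*$, $\beta=0$, $\mu^k\equiv\mu$ and $x^0=p^0=0$.
\begin{itemize}
\item[(a)] There is a coercive convex function $E$ with $L$-Lipschitz gradient for which the constant step size $\delta^k\equiv\delta$ gives $\sum_k\|x^{k+1}-x^k\|=\infty$.
\item[(b)] For every $\epsilon>0$ there are a coercive convex function $E$ with $L$-Lipschitz gradient and step sizes satisfying
$$|\delta^k-\delta|\le\epsilon,\qquad\delta^k\to\delta,\qquad\sum_k|\delta^{k+1}-\delta^k|^r<\infty\quad\text{for every }r>1,$$
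for which $\{x^k\}$ does not converge. Its cluster points form a nondegenerate segment.
\end{itemize}
\end{theorem}
\begin{proof}
Take the triple of Lemma \ref{curve}, padded with zero rows and columns. For (a) let $\epsilon_j=0$. For (b) let $\epsilon_j$ be positive, tend to zero, and be so small that $|\delta/a-\delta|\le\epsilon$.

Apply Lemma \ref{real} with the Lipschitz constant $\delta L$ and with $\tau_0=1/K$ for a large integer $K\ge4$. Call the resulting function $\hat E$. Put $t_0=0$ and $t_{k+1}=t_k+\tau(t_k)$. Since $\tau$ is positive and continuous, $t_k\uparrow1$.

Run the iteration on $\hat E$ with weight $1$, starting from zero, and use step size $1$ for the first $K$ steps. By \eqref{exact} and Lemma \ref{curve}(i), $-\nabla\hat E(0)=p(0)/K$. So the iterates are $(0,\frac kKp(0))$ for $k\le K$, and the $K$-th is $(x(0),p(0))$. Use the step size $1/a(t_k)$ at step $K+k$. Then \eqref{exact} is precisely \eqref{a2}, and by uniqueness the iterate with index $K+k$ is $(x(t_k),p(t_k))$.

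Now let $E(x):=\delta\mu^2\hat E(x/(\d\mu))$, where $\d$ stands for $\delta$. This function has an $L$-Lipschitz gradient. Since $\partial\|\cdot\|_*$ is invariant under positive scaling of its argument, the iteration on $E$ with weight $\mu$, and with all step sizes multiplied by $\delta$, has the iterates $x^{K+k}=\delta\mu\,x(t_k)$.

It remains to choose $\eta$ in Lemma \ref{real}, which controls the mesh of $\{t_k\}$ on each $I_j$. We require three things. First, the inscribed polygon has length at least $1$ on each $I_j$. This is possible by Lemma \ref{curve}(ii), and it proves (a). Second, $\|x(t)-x(t_k)\|\le2^{-j}$ whenever $t_k\in I_j$ and $t\in[t_k,t_{k+1}]$. Then $\{x(t_k)\}$ has the same cluster points as the curve, and Lemma \ref{curve}(iii) applies. Third, $|1/a(t_{k+1})-1/a(t_k)|^{1+1/j}\le t_{k+1}-t_k$ for $t_k\in I_j$, which is possible because $1/a$ is locally Lipschitz. For each $r>1$ we then have $|1/a(t_{k+1})-1/a(t_k)|^r\le t_{k+1}-t_k$ for all large $k$. This proves (b).
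\end{proof}

For small $\epsilon$, both examples satisfy Assumption \ref{ass}, and their dual iterates are bounded. The only hypothesis of Theorem \ref{thm1}(a) that they violate is the piecewise smoothness of $R$ on polyhedra.

\section{Application to inverse problems}\label{se5}

\subsection{Sparse and piecewise constant signals}
Let $B$ be a matrix, let $C$ be a nonempty polyhedron, and let $R(x)=\|Bx\|_1$ on $C$ and $R=+\infty$ outside $C$. This covers the $\ell_1$ norm, frame-based sparsity and anisotropic total variation, with or without nonnegativity, box or simplex constraints. As $R$ is polyhedral, Theorem \ref{thm1} gives the following.

\begin{corollary}
Let $R$ be as above, and let $E$ be convex with an $L$-Lipschitz gradient and bounded sublevel sets on $C$. If the $\delta^k$ stay in a compact subset of $(0,2/L)$ and the $\mu^k$ are positive and bounded, then the iterates \eqref{LBI} have finite length and converge to a minimizer of $E$ over $C$.
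\end{corollary}

With constraints, the subgradients $p^k$ can be unbounded \cite{Benning}. That situation is excluded by the hypotheses of the finite length theorems in \cite{Benning,ZZY}.

\subsection{Low-rank matrices}
For the nuclear norm, Theorem \ref{thm2} identifies the exact summability exponent that the step size variations need.

\begin{corollary}
Consider \eqref{LBI} with $R=\|\cdot\|_*$ on matrices of size at least $5\times6$ and with $\mu^k\equiv\mu>0$. Fix $L>0$ and $r\ge1$. The following assertion is true if and only if $r=1$: the iterates converge for every coercive convex $E$ with $L$-Lipschitz gradient, every initialization, and all step sizes in a compact subset of $(0,2/L)$ with $\sum_k|\delta^{k+1}-\delta^k|^r<\infty$.
\end{corollary}
\begin{proof}
For $r>1$, apply Theorem \ref{thm2}(b). For $r=1$ we use the usual quasi-Fej\'er argument. By Lemma \ref{desc}, the iterates are bounded, $\sum_kd_k^2<\infty$, and any cluster point $x^*$ satisfies $E(x^*)\le E(x^{k+1})$ for all $k$. Consequently $\langle\nabla E(x^k),x^*-x^{k+1}\rangle\le\frac L2d_k^2$. Put $V_k:=\frac1{2\delta^k}\|x^*-x^k\|^2+\mu D_R^{p^k}(x^*,x^k)$. Taking the inner product of \eqref{a2} with $x^*-x^{k+1}$ gives
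$$V_{k+1}\le V_k+\frac L2d_k^2+\frac{D^2}2\Big|\frac1{\delta^{k+1}}-\frac1{\delta^k}\Big| .$$
So $V_k$ converges. The $p^k$ are bounded, so $V_k\to0$ along a subsequence. Hence $x^k\to x^*$.
\end{proof}

By Theorem \ref{thm1}(b), any penalty $\beta>0$ restores both convergence and finite length under Assumption \ref{ass}. The limit then minimizes $E+\beta\|\cdot\|_*$ instead of $E$.

\section{Concluding remarks}\label{se6}
Under Assumption \ref{ass} with $\beta=0$, convexity of the energy replaces both the KL property and the monotonicity rule \eqref{mono} when the regularizer is polyhedral. For the nuclear norm it replaces neither.

The energies in Theorem \ref{thm2} are constructed for the purpose, and so are the step sizes in part (b). We make no negative claim about least squares energies or about any particular backtracking rule. Kernels with a boundary, such as the entropy, are not covered by Theorem \ref{thm1}. Finally, the group lasso and isotropic total variation with $\beta=0$ are in general covered by neither theorem, and we do not know on which side they fall.

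\section*{Appendix: Proof of Lemma \ref{path}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}
Our potential is an integral of a support function, as in the mean width argument of Manselli and Pucci \cite{MP}. Related reductions of the dimension appear in \cite{ST} and in nested convex body chasing \cite{ABCGL}. For a convex body $Q\subset\RR^m$, we write $|Q|$ for its volume and $\|\cdot\|_Q$ for the supremum norm on $Q$. When $m=0$, $Q$ is a point of volume one.

\begin{lemma}\label{env}
Let $Q\subset\RR^m$ be a convex body, let $\varphi_0:Q\to\RR$ be lsc and convex, and let $A_0,\dots,A_N$ be affine functions with
$$0\le\varphi_0-A_0\le S\ \text{ on }Q,\qquad\sum_{k=1}^N\|A_k-A_{k-1}\|_Q\le S .$$
Put $\varphi_k:=\max\{\varphi_{k-1},A_k\}$ and $a_k:=\max_Q(\varphi_k-\varphi_{k-1})$. Then, for $0<\epsilon\le\frac12$,
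$$\sum_{k=1}^Na_k\le C\Big(\epsilon S+\frac{\epsilon^{1-5^m}}{|Q|}\int_Q(\varphi_N-\varphi_0)\Big),$$
where $C$ depends only on $m$.
\end{lemma}
\begin{proof}
For $m=0$ the sum telescopes. Let $m\ge1$ and assume the lemma in lower dimensions. Below, $C$ denotes constants depending only on $m$. The statement is affinely invariant, so by John's theorem we may suppose that $Q$ lies between the balls of radii $1$ and $m$ about the origin. Let $\tau_k:=\sum_{l=1}^k\|A_l-A_{l-1}\|_Q$. For $l<k$, the number $\tau_k-\tau_l$ bounds both $\|A_k-A_l\|_Q$ and the Lipschitz constant of $A_k-A_l$.

\emph{Thin sets.} Call a compact convex subset of $Q$ \emph{thin} if, for some $0\le j<m$, it lies within distance $\epsilon^{5^j}$ of a $j$-dimensional affine subspace. Otherwise call it \emph{thick}. The set $Q$ is thick, and Hausdorff limits of thin sets are thin. In a thick set we can successively choose points $\xi_0,\dots,\xi_m$ with $\xi_{j+1}$ farther than $\epsilon^{5^j}$ from $\aff\{\xi_0,\dots,\xi_j\}$. So a thick set has volume at least
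$$v:=\epsilon^{(5^m-1)/4}/m!\,.$$

\emph{Blocks.} Let $U_i(r):=\{\xi\in Q:\varphi_i(\xi)-A_i(\xi)\le r\}$. Starting from $i=0$, let $i'$ be the first $k>i$ for which $U_i(\tau_k-\tau_i)$ is thick, and put $s:=\tau_{i'}-\tau_i$. If there is no such $k$, put $i':=N$ and $s:=2S$; then $U_i(s)=Q$. In both cases $U^+:=U_i(s)$ is thick. Repeat from $i'$ until $N$ is reached. Over all blocks, the numbers $s$ add up to at most $3S$. It therefore suffices to prove, for each block,
\begin{equation}\label{block}
\sum_{i<k\le i'}a_k\le C\big(\epsilon s+\epsilon^{1-5^m}V\big),\qquad V:=\int_Q\Delta,\quad\Delta:=\varphi_{i'}-\varphi_i .
\end{equation}
Write $B_k:=A_k-A_i$ and $\psi:=\varphi_i-A_i\ge0$. Then $\Delta=\max_{i<k\le i'}(B_k-\psi)_+\le s$, and we may assume $s>0$. Each $B_k-\psi$ is concave and is at least $-2s$ on $U^+$. Hence, for $0<\theta\le1$ and $\xi\in Q$,
\begin{equation}\label{homo}
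\Delta(\xi)\ge\theta s\quad\Longrightarrow\quad\Delta\ge\frac{\theta s}2\ \text{ on }\Big(1-\frac\theta6\Big)\xi+\frac\theta6U^+ .
\end{equation}
Since $a_{i'}\le\max\Delta\le s$, the choice $\theta=\epsilon$ gives
\begin{equation}\label{last}
a_{i'}\le\epsilon s+C\epsilon^{-m-1}V/v .
\end{equation}

\emph{Reduction of the dimension.} If $i<k<i'$ and $a_k>0$, then $a_k$ is attained at a point $\xi_k$ with $\psi(\xi_k)<B_k(\xi_k)$. All such points lie in the thin set $U^-:=U_i(\tau_{i'-1}-\tau_i)\subset U^+$. If there are none, only \eqref{last} is needed. Otherwise let $U$ be the last thin set in the family $(1-r)U^-+rU^+$, $0\le r\le1$. Then $U^-\subset U\subset U^+$, and $|U|\ge v$ by continuity of the volume.

Let $U$ lie within distance $\theta:=\epsilon^{5^j}$ of the $j$-dimensional affine subspace $F$, and let $P$ be the orthogonal projection onto $F$. On the convex body $\bar Q:=PU\subset F$, define
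$$\bar\psi(\zeta):=\min\{\psi(\xi):\xi\in U,\ P\xi=\zeta\},\qquad\bar B_k:=B_k|_F+\theta(\tau_k-\tau_i)\quad(i\le k<i').$$
The function $\bar\psi$ is lsc and convex with values in $[0,s]$, and $\bar B_i=0$. For $\xi\in U$ and $i\le l<k<i'$,
\begin{equation}\label{proj}
0\le(\bar B_k-\bar B_l)(P\xi)-(B_k-B_l)(\xi)\le2\theta(\tau_k-\tau_l).
\end{equation}
Thus $\bar\psi$ and the $\bar B_k$ satisfy the hypotheses of the lemma in dimension $j$, with $2s$ in place of $S$. Evaluating \eqref{proj} at $\xi_k$ shows that their increments satisfy $\bar a_k\ge a_k$.

We estimate the total increase $\bar\Delta:=\max_k(\bar B_k-\bar\psi)_+$. If $\xi_\zeta$ attains the minimum defining $\bar\psi(\zeta)$, then \eqref{proj} gives $\bar\Delta(\zeta)\le\Delta(\xi_\zeta)+2\theta s\le2s$. Let $Z:=\{\bar\Delta\ge3\theta s\}$ and $t:=\theta/6$. Take a maximal disjoint family of sets $(1-t)\zeta+t\bar Q$ with $\zeta\in Z$, and let $M$ be its cardinality. By maximality, $M$ translates of $2t(\bar Q-\bar Q)$ cover $Z$, so $|Z|\le CMt^j|\bar Q|$. The corresponding sets $(1-t)\xi_\zeta+tU$ are disjoint, so \eqref{homo} gives $V\ge\frac12M\theta s\,t^mv$. Therefore
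$$\frac1{|\bar Q|}\int_{\bar Q}\bar\Delta\le3\theta s+2s\frac{|Z|}{|\bar Q|}\le3\theta s+C\theta^{j-m-1}V/v .$$
Since $\epsilon^{1-5^j}=\epsilon/\theta$, the induction hypothesis yields
\begin{equation}\label{inner}
\sum_{i<k<i'}a_k\le C\big(\epsilon s+\epsilon^{1-(m+2-j)5^j}V/v\big).
\end{equation}
For $0\le j<m$ we have $(m+2-j)5^j\le3\cdot5^{m-1}$, and $3\cdot5^{m-1}+(5^m-1)/4\le5^m$. So \eqref{last} and \eqref{inner} imply \eqref{block}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{path}]
We may assume that $0<D\le S$. Apply Lemma \ref{env} on the unit ball of $\EE$, with $A_k(\xi):=\langle\xi,z^{N-k}-z^N\rangle$ and $\varphi_0:=0$. Then $\varphi_k$ is the support function of $\conv\{z^{N-k},\dots,z^N\}-z^N$. Hence $a_k$ is the distance from $z^{N-k}$ to the convex hull of the later points, and $\varphi_N\le D$. Choose $\epsilon=\frac12(D/S)^\gamma$.
\end{proof}

\end{document}
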